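# The Optimal Competitive Ratio for Capacity Provisioning with Flow Time and Quadratic Switching Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jobs of equal size arrive online, and the number of active servers is varied to minimize flow time plus a quadratic switching cost. Under the work neutrality constraint, which forbids idle servers, Vaze and Nair claimed a competitive ratio of 20. We show that no online algorithm has a constant ratio, and we determine the correct order. With at most $m$ arrivals per slot and the other parameters fixed, the optimal ratio is $\Theta(m^{3/13})$. If the online algorithm may exceed the neutrality budget by a factor $1+\varepsilon$, the optimal ratio over all inputs is $\Theta(\varepsilon^{-6/7})$. The algorithms are deterministic, and the lower bounds allow randomization.

## 1 Introduction

In the capacity provisioning problem of Lin et al. [2], a data center chooses a number $s(k)$ of active servers in each slot $k$. It pays a service cost and a cost for changing $s(k)$. When the service cost is a convex function of the current decision alone, this is online convex optimization with switching cost (OCO-S).

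Delay does not fit this form, because an unserved job remains in the system. Vaze and Nair [1] therefore studied the objective

$$C=\sum_k n(k)+\alpha\sum_k\big(s(k)-s(k-1)\big)^2, \tag{1}$$

where $n(k)$ counts the outstanding jobs and $\alpha>0$. They impose *work neutrality*: the server time used so far never exceeds the work that has arrived. This stops the offline optimum from starting servers ahead of a burst. Their main theorem states that, for equal job sizes, running about $\sqrt{n(k)/\alpha}$ servers is 20-competitive.

Work neutrality has a second effect. When arrivals pause unexpectedly, an online algorithm with a short queue must shut down servers abruptly. It can protect itself only by keeping jobs waiting. This paper finds the price of that conflict.

### 1.1 Prior Work

**OCO-S.** In one dimension with linear switching cost, the optimal ratio is 2 [3, 4]. With quadratic switching cost and $\mu$-strongly convex service costs, it is $\Theta(\mu^{-1/2})$ as $\mu\to0$ [5]. Memory in the switching cost is treated in [6]. These models have no queue.

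**Capacity and speed scaling.** Rutten and Mukherjee [7] give a 5-competitive algorithm for a fluid queue with waiting, energy and *linear* switching costs, where idling is allowed. Their capacity follows a differential equation driven by the backlog. Backlog-dependent speeds are also standard in speed scaling [8].

**Homogeneous differentiators.** Nonlinear filters that estimate the derivative of a noisy signal are well developed in control theory [9, 10]. So are their Lyapunov functions [11] and bounds on their homogeneous gains [12].

### 1.2 Comparison with Prior Work

The only worst-case guarantee we know of for (1) with online arrivals is the one claimed in [1], and it is incorrect. One step that fails is in the bound on the dual objective. There, $-\alpha(s(t)-s(t-1))^2$ is expanded with the wrong sign on $s(t-1)^2-2s(t)s(t-1)$. Our lower bound shows that neither a different proof nor a different algorithm can recover the claim.

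Our upper bound uses potential functions rather than duality. Its first step combines a homogeneous differentiator with backlog feedback in the spirit of [7]. The differentiator, the form of its Lyapunov function and the homogeneity argument come from [9–12]. What is new is the charging of idle capacity to the offline optimum, the smoothing step that removes this idleness, and the matching lower bound.

### 1.3 Our Contributions

Let $w$ be the job size and let at most $m$ jobs arrive per slot.

- **The model of [1].** We give a deterministic algorithm with ratio $O\big(1+(\alpha m/w)^{3/13}+\alpha/w\big)$. It does not know $m$ and never preempts a job. The algorithm of [1] has ratio $\Omega(\alpha m)$ for unit jobs and $\alpha\ge1$.
- **A constant ratio under any slack.** If the online neutrality budget is multiplied by $1+\varepsilon$, the ratio drops to $O(\varepsilon^{-6/7}+\alpha/w)$, for every $m$.
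- **Optimality.** For $m\ge\alpha/w$, every randomized algorithm has ratio $\Omega\big(\min\{(\alpha m/w)^{3/13},\varepsilon^{-6/7}\}\big)$. Both exponents are therefore exact.

## 2 Worst-Case Input

Slots are indexed by $k\ge1$. Every job has size $w\in\mathbb Z^+$, arrives at the start of a slot and departs at the end of one. Let $N(k)$ be the number of arrivals up to slot $k$, and let $N<\infty$ be their total. The count $n(k)$ includes jobs in service.

In slot $k$, each of the $s(k)\in\mathbb Z_{\ge0}$ active servers can do one unit of work, and no job can use two servers at once. We set $s(0)=0$.

For $\varepsilon\in[0,1]$, a schedule is **$\varepsilon$-neutral** if

$$\sum_{l\le k}s(l)\le(1+\varepsilon)\,wN(k)\qquad\text{for all }k. \tag{2}$$

The case $\varepsilon=0$ is the constraint of [1]. The benchmark $\mathsf{OPT}$ is always the best offline $0$-neutral schedule. The competitive ratio of $\mathcal A$ is the supremum of $\mathbb E[C_{\mathcal A}]/C_{\mathsf{OPT}}$ over inputs fixed in advance.

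Throughout, $\gamma=\alpha w^2$. The symbols $\lesssim$ and $\asymp$ hide absolute constants. Integrals without limits are over $[0,\infty)$, and $\|\cdot\|$ is the $L^2[0,\infty)$ norm. Proofs not given here are in the appendices.

### 2.1 Fluid Schedules

It is convenient to give each job mass $\gamma$. A *fluid schedule* is a function $X(t)=\int_0^t x$, where $x\ge0$ is locally Lipschitz, $x(0)=0$, and $X(k)\le\gamma N(k)$ for all integers $k$.

Its **$\varepsilon$-rounding** issues a total of

$$S(k)=\lceil X(k)/\gamma\rceil+\lfloor\varepsilon X(k)/\gamma\rfloor$$

tokens in slots $1,\dots,k$. Each token activates one server for $w$ slots, beginning with the slot of issue. That server takes the oldest waiting job, or idles for the $w$ slots if no job is waiting. Let $Q(k)$ be the number of jobs still waiting after the tokens of slot $k$ are assigned.

**Lemma 1.** *The $\varepsilon$-rounding is $\varepsilon$-neutral, and $Q(k)\le N(k)-\lceil X(k)/\gamma\rceil$. If tokens are issued in $K$ slots, then $K\le2N$ and*

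$$C\le wN+\sum_kQ(k)+\frac8\gamma\|x'\|^2+64\alpha K .$$

### 2.2 Lower Bounds

For $\alpha\ge1$, the algorithm of [1] uses $s(k)=\lceil\min\{\beta\sqrt{n(k)/\alpha},n(k)\}\rceil$ with a constant $\beta$. It already fails on a steady stream of jobs.

**Lemma 2.** *For $w=1$, $\alpha\ge1$, $m\ge8$ and fixed $\beta$, this algorithm has ratio $\Omega(\alpha m)$.*

The next bound applies to every algorithm. We read $\varepsilon^{-6/7}$ as $\infty$ when $\varepsilon=0$.

**Theorem 3.** *Let $m\ge\alpha/w$ be an integer. On inputs with at most $m$ arrivals per slot, every randomized $\varepsilon$-neutral online algorithm has ratio $\Omega(\rho)$, where*

$$\rho=\min\{(\alpha m/w)^{3/13},\ \varepsilon^{-6/7}\}.$$

*Proof.* A single job shows that the ratio is at least 1, so assume that $\rho$ exceeds a large absolute constant. Put

$$H=(\gamma m)^{1/3},\qquad \ell=\lceil H\rho^{-4/9}\rceil,\qquad \tau=H\rho^{-1/9},\qquad T=\lfloor H\rho^{13/18}/12\rfloor .$$

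The definition of $\rho$ gives $H\ge w\rho^{13/9}$ and $\varepsilon\le\rho^{-7/6}$. Hence the roundings change $\ell$ and $T$ by at most a factor 2, and

$$2\ell\le\tau\le T,\qquad wT\le H^3/T,\qquad 12\varepsilon T\le\ell. \tag{3}$$

*The inputs.* Let $\Lambda(0)=0$ and $\Lambda'(t)=m\big(\min\{1,\,t/T,\,5-t/T\}\big)^+$. Input $\sigma$ has $N(k)=\lceil\Lambda(k)\rceil$. It has $4mT$ jobs, at most $m$ per slot, and exactly $m$ in each slot of $(T,4T]$. For an integer $k_0\in(2T,3T]$, input $\sigma_{k_0}$ is obtained by deleting the arrivals in $(k_0,k_0+\ell]$.

*Offline costs.* For $\sigma$, take the $0$-rounding of $X=\gamma\Lambda$. Then $Q=0$ and $K\le5T$. By Lemma 1, (3) and $\alpha\le wm$,

$$C_{\mathsf{OPT}}(\sigma)\lesssim wmT+\gamma m^2/T+\alpha T\lesssim mH^2\rho^{-13/18}. \tag{4}$$

For $\sigma_{k_0}$, let $\chi(u)=3u^2-2u^3$ on $[0,1]$, extended by 0 on the left and 1 on the right. Take the $0$-rounding of

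$$X(t)=\gamma\Lambda(t)-\gamma m\ell\,\chi\big((t-k_0+\tau)/\tau\big).$$

This is a fluid schedule, because $\chi'\le3/2$, $2\ell\le\tau\le T$, and the full amount $\gamma m\ell$ has been subtracted by time $k_0$. Moreover $Q(k)\le m\ell$, and $Q(k)=0$ outside $(k_0-\tau,k_0+\ell)$. Therefore

$$C_{\mathsf{OPT}}(\sigma_{k_0})\lesssim mH^2\rho^{-13/18}+m\ell\tau+\gamma m^2\ell^2/\tau^3\lesssim mH^2\rho^{-5/9}. \tag{5}$$

*Online cost.* Suppose that on $\sigma$ we have $\Pr[n(k)>m\ell/8]\ge1/2$ for every $k\in(2T,3T]$. The expected flow time is then at least $m\ell T/16\asymp mH^2\rho^{5/18}$, and (4) gives ratio $\Omega(\rho)$.

Otherwise, for some $k_0\in(2T,3T]$, the event $n(k_0)\le m\ell/8$ has probability at least $1/2$. It has the same probability on $\sigma_{k_0}$, since the two inputs agree through slot $k_0$. Consider $\sigma_{k_0}$ on this event.

At least $7m\ell/8$ of the jobs arriving in $(k_0-\ell,k_0]$ are completed within that interval. So some slot in it has $s\ge7wm/8$. On the other hand, (2) at slot $k_0+\ell$ and $N(k_0)\le3mT$ give

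$$\sum_{k_0<k\le k_0+\ell}s(k)\le w\,n(k_0)+\varepsilon wN(k_0)\le 3wm\ell/8 .$$

So some slot in $(k_0,k_0+\ell]$ has $s\le3wm/8$.

Thus $s$ falls by at least $wm/2$ within $2\ell$ slots. By Cauchy–Schwarz, this costs at least $\gamma m^2/(8\ell)\asymp mH^2\rho^{4/9}$. Comparing with (5) again gives ratio $\Omega(\rho)$. ∎

### 2.3 Algorithm

Let $A(t)$ be the piecewise linear function with $A(k)=\gamma N(k)$ and $A(0)=0$. At the start of slot $k$, it is known on $[0,k]$. Write $\langle z\rangle^a=\operatorname{sign}(z)|z|^a$. The algorithm $\mathsf{alg}_\varepsilon$ has three steps, and all its differential equations start from zero.

**Step 1: a virtual queue that may idle.** Estimate the arrival rate by $p$, where

$$Z'=p+\langle A-Z\rangle^{3/4},\qquad p'=\tfrac1{100}\langle A-Z\rangle^{1/2}. \tag{6}$$

Feed $A$ into a virtual queue with capacity $c$, cumulative departures $D$ and backlog $q$:

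$$c=p^++g,\qquad D(t)=\min_{0\le u\le t}\Big\{A(u)+\int_u^tc\Big\},\qquad q=A-D,\qquad g'=q^{1/2}-\langle g\rangle^{2/3}. \tag{7}$$

Here $g\ge0$ and $0\le D'\le c$. The idle capacity $i=c-D'$ vanishes wherever $q>0$.

**Step 2: smoothing the departures.** Define

$$\varphi(\lambda)=\begin{cases}w\,(\lambda/w^3)^{3/13},&\varepsilon=0,\\ \varepsilon^{8/21}\lambda^{1/3},&\varepsilon>0.\end{cases}$$

Put $\lambda_0=\varphi^{-1}(w)$ and $\bar c=\max\{c,\lambda_0\}$. The smoothing time is

$$h(t)=\max_{0\le u\le t}\big\{\varphi(\bar c(u))-(t-u)/12\big\}\ \ge w .$$

Pass the virtual departures through two buffers:

$$b_1'=D'-b_1/h,\qquad b_2'=(b_1-b_2)/h,\qquad x=b_2/h. \tag{8}$$

Both buffers are nonnegative, so $X(t)=\int_0^tx=D(t)-b_1(t)-b_2(t)$ is a fluid schedule.

**Step 3: scheduling.** Run the $\varepsilon$-rounding of $X$.

The right-hand sides in (6)–(7) are continuous with sublinear growth, and $D$ depends continuously on the past of $c$ in the uniform norm. Peano's existence argument therefore extends a solution through each slot. We select one by any fixed rule; the analysis holds for every solution.

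For the analysis, set

$$\Gamma=\gamma C_{\mathsf{OPT}},\qquad R=\begin{cases}1+(\alpha m/w)^{3/13},&\varepsilon=0,\\ \varepsilon^{-6/7},&0<\varepsilon\le1.\end{cases}$$

Since $C_{\mathsf{OPT}}\ge wN$, we have $\gamma wN\le\Gamma$.

Let $s_o(k)$ be the number of servers used by $\mathsf{OPT}$. Let $y$ be piecewise linear, with $y(0)=0$ and $y(k+1)=\alpha w\,s_o(k)$ for $k\ge0$. Put $Y(t)=\int_0^ty$ and $e=A-Y$.

The first lemma says that the virtual queue loses only a constant factor, and that its capacity stays close to that of $\mathsf{OPT}$.

**Lemma 4.** *We have $e\ge0$, $\sup c\lesssim\gamma m$, and*

$$\int e+\int q+\|c'\|^2+\int|c-y|^{4/3}\lesssim\Gamma .$$

The next two lemmas bound the price of removing idleness.

**Lemma 5.** $\|x'\|^2\lesssim R\,\Gamma$.

**Lemma 6.** $\sum_kQ(k)\lesssim R\,C_{\mathsf{OPT}}+\alpha N$.

Together they give the **main result**.

**Theorem 7.** *For all $\alpha>0$, $w\in\mathbb Z^+$ and $\varepsilon\in[0,1]$, the deterministic online algorithm $\mathsf{alg}_\varepsilon$ is $\varepsilon$-neutral and has competitive ratio $O(R+\alpha/w)$. Consequently, for deterministic and randomized algorithms alike, and with absolute constants:*

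1. *Under work neutrality, the optimal ratio is $\Theta\big(1+(\alpha m/w)^{3/13}\big)$ whenever $m\ge(\alpha/w)^{10/3}$.*
2. *For $\varepsilon>0$ and unrestricted inputs, the optimal ratio is $\Theta(\varepsilon^{-6/7})$ whenever $\varepsilon\le(w/\alpha)^{7/6}$.*

*Proof.* Substituting Lemmas 5 and 6 into Lemma 1 gives

$$C_{\mathsf{alg}_\varepsilon}\lesssim R\,C_{\mathsf{OPT}}+\alpha N\le(R+\alpha/w)\,C_{\mathsf{OPT}}.$$

In both stated ranges, $\alpha/w\le R$. The lower bounds follow from Theorem 3 and the single-job bound of 1. In the first range $m\ge\alpha/w$ holds automatically, and in the second we take $m$ large. ∎

*Discussion:* The exponent $3/13$ can be read off the case $\alpha=w=1$. Keeping $\ell$ slots' worth of jobs in reserve multiplies the flow time by about $\ell$. A pause that exhausts this reserve costs the online algorithm about $m^2/\ell$. The optimum slows down in advance and pays about $(m\ell)^{5/4}$. The two ratios, $\ell$ and $m^{3/4}\ell^{-9/4}$, agree at $\ell=m^{3/13}$. Step 2 maintains a reserve of this order.

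## 3 Conclusions

Under exact work neutrality, the best competitive ratio for flow time plus quadratic switching cost grows as the $3/13$ power of the peak arrival rate. Any fixed slack makes it bounded, with optimal dependence $\varepsilon^{-6/7}$.

The additive term $\alpha/w$ comes from rounding to whole servers, and we have not determined the optimal ratio when that term dominates. We have not optimized constants or studied the running time. Unequal job sizes remain open.

## A Missing Proofs

*Proof of Lemma 1.* Extend $S$ and $x$ by zero to negative times. Since $S(k)\le(1+\varepsilon)N(k)$, we get (2) and $K\le2N$. The queue recursion gives

$$Q(k)=\max_{0\le l\le k}\{N(k)-N(l)-S(k)+S(l)\}. \tag{9}$$

The bound on $Q(k)$ follows because $\lceil X(l)/\gamma\rceil\le N(l)$ and $\lfloor\varepsilon X/\gamma\rfloor$ is nondecreasing. The flow time is $wN+\sum_kQ(k)$.

Next, $s(k)=S(k)-S(k-w)$ and $|S(k)-(1+\varepsilon)X(k)/\gamma|<1$. Hence

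$$|s(k)-s(k-1)|\le\frac2\gamma\int_{k-1}^k|x(t)-x(t-w)|\,dt+4 .$$

The left side is nonzero for at most $2K$ values of $k$. Square and sum over those values, using $\|x-x(\cdot-w)\|\le w\|x'\|$. The switching cost is at most $8\alpha w^2\gamma^{-2}\|x'\|^2+64\alpha K$, as claimed. ∎

*Proof of Lemma 2.* Release $m$ jobs in each of the first $T=\lceil\alpha m\rceil$ slots. Immediate service costs $mT+2\alpha m^2\le3mT$.

Among the algorithm's first $2T$ slots, those with $s<m/4$ serve at most $mT/2$ jobs. If at least $mT/4$ jobs remain after slot $2T$, the flow time is at least $mT^2/4$. Otherwise at least $mT/4$ jobs are served in slots with $s\ge m/4$. In each such slot,

$$n\ge\alpha(s-1)^2/\beta^2\ge\alpha ms/(16\beta^2).$$

In both cases the flow time is $\Omega(\alpha m\cdot mT)$. ∎

## B Proof of Lemma 4

From here on, statements about time derivatives hold almost everywhere. Two locally Lipschitz functions have equal derivatives almost everywhere on the set where they agree. Differential inequalities are integrated over a finite interval, whose length then tends to infinity.

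**The benchmark.** For $t\in[k,k+1]$, neutrality gives

$$Y(t)\le\alpha w\sum_{l\le k}s_o(l)\le A(k)\le A(t),$$

so $e\ge0$. A job arriving in slot $a$ adds mass $\gamma$ to $A'$, centered at $a-\frac12$. Each of its $w$ units of work, if done in slot $k$, adds mass $\gamma/w$ to $y$, centered at $k+1$. A job present for $d$ slots therefore contributes at most $\gamma(d+\frac12)$ to $\int e$. Also, $\|y'\|^2$ is $\gamma$ times the switching cost of $\mathsf{OPT}$. Thus

$$\int e+\|y'\|^2\le2\Gamma. \tag{10}$$

**The rate estimate.** Consider the system

$$\xi'=v-\langle\xi+d_1\rangle^{3/4}+d_3,\qquad v'=d_2-\tfrac1{100}\langle\xi+d_1\rangle^{1/2} \tag{11}$$

with disturbances $d_1,d_2,d_3$. Define

$$U=\tfrac47|\xi|^{7/4}-\xi v+\tfrac67|v|^{7/3}.$$

By Young's inequality, $U>0$ away from the origin. With zero disturbances and $\omega=\langle\xi\rangle^{3/4}$,

$$U'=-(v-\omega)^2-\tfrac1{100}\big(2\langle v\rangle^{4/3}-\langle\omega\rangle^{4/3}\big)\langle\omega\rangle^{2/3}.$$

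This is negative away from the origin. Indeed, if $|v-\omega|\le|\omega|/4$, the second term is negative because $2(3/4)^{4/3}>1$. Otherwise $|v|,|\omega|\le5|v-\omega|$, and the second term is at most $\frac34(v-\omega)^2$.

Give $(\xi,v,d_1,d_2,d_3)$ the scaling weights $(4,3,4,2,3)$, and put

$$V=U^{5/7},\qquad \mathcal N=|\xi|+|v|^{4/3},\qquad \mathcal D=|d_1|+d_2^2+|d_3|^{4/3}.$$

Then $V$ is homogeneous of degree 5, so $V\asymp\mathcal N^{5/4}$. Its partial derivatives have positive degree, so $V$ is $C^1$ at the origin as well.

The derivative $V'$ along (11) is thus a continuous function of the five variables. Like $\mathcal N$ and $\mathcal D$, it is homogeneous of degree 4. By compactness, there is an absolute $\kappa_1>0$ such that $V'\le-2\kappa_1\mathcal N$ when $\mathcal D=0$.

On the compact set $\{\mathcal N+\mathcal D=1,\ V'+\kappa_1\mathcal N\ge0\}$, the function $\mathcal D$ is therefore bounded away from zero, while $V'+\kappa_1\mathcal N$ is bounded above. By homogeneity,

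$$V'\le-\kappa_1\mathcal N+\kappa_2\mathcal D \tag{12}$$

everywhere, for an absolute constant $\kappa_2$.

We apply (12) twice. First, $(\xi,v)=(Y-Z,\,y-p)$ solves (11) with disturbances $(e,y',0)$. Integrating (12) and using (10) gives $\int\mathcal N\lesssim\Gamma$. Since $(p')^2\le|\xi|+e$,

$$\int|y-p|^{4/3}+\|p'\|^2\lesssim\Gamma. \tag{13}$$

Second, $(\xi,v)=(A-Z,\,-p)$ solves (11) with disturbances $(0,0,A')$, where $0\le A'\le\gamma m$. By (12), $V$ decreases whenever it exceeds a constant multiple of $(\gamma m)^{5/3}$. Hence $\sup|p|\lesssim\gamma m$.

**The backlog.** Suppose that $z$ is locally Lipschitz, $0\le z\le q$, and $z'\le\delta-g$ on $\{z>0\}$, for some function $\delta\ge0$. Define

$$\Phi=z^{5/4}+\big((z^{3/4}-g)^+\big)^{5/3}.$$

Then $\frac54z^{1/4}\le\partial_z\Phi\le\frac52z^{1/4}$. Also $g'\ge z^{1/2}-g^{2/3}$. Therefore

$$\Phi'\le\tfrac52z^{1/4}\delta-\tfrac54z^{1/4}g-\tfrac53\big((z^{3/4}-g)^+\big)^{2/3}\big(z^{1/2}-g^{2/3}\big).$$

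Both subtracted terms are nonnegative. The first is at least $z/8$ if $g\ge z^{3/4}/8$, and the second is at least $z/8$ otherwise. So

$$\Phi'\le\tfrac52z^{1/4}\delta-z/8. \tag{14}$$

Take $z=(Y-D)^+$. Where $z>0$ we have $q>0$, so $z'=y-c\le|y-p|-g$. Integrating (14) with $\delta=|y-p|$, and using Hölder's inequality and (13), gives $\int z\lesssim\Gamma$. As $q\le e+z$, we obtain $\int q\lesssim\Gamma$.

Next take $z=q$ and $\delta=\gamma m$. Since $\Phi\asymp q^{5/4}$, (14) gives $\sup q\lesssim(\gamma m)^{4/3}$. By (7), $\sup g\le\sup q^{3/4}\lesssim\gamma m$. Hence $\sup c\lesssim\gamma m$.

Finally, $\frac35(g^{5/3})'=g^{2/3}q^{1/2}-g^{4/3}$, so Cauchy–Schwarz gives $\int g^{4/3}\le\int q$. It follows that $\|g'\|^2\le2\int q$. The remaining claims follow from (13), since $|c'|\le|p'|+|g'|$ and $|c-y|\le|p-y|+g$. ∎

## C Proof of Lemma 5

**The smoothing time.** Let $\theta\in\{3/13,1/3\}$ be the exponent in $\varphi$, and put $\lambda=\varphi^{-1}(h)$. Then

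$$\bar c\le\lambda\le\sup\bar c,\qquad h'\ge-\tfrac1{12},\qquad \lambda h'/h=\theta\lambda',\qquad (\lambda/h^3)^{3/4}\lesssim R. \tag{15}$$

To see the last bound, note that $(\lambda/h^3)^{3/4}=R$ when $\varepsilon>0$. When $\varepsilon=0$, it equals $(\lambda/w^3)^{3/13}=h/w$, and $\lambda\lesssim w^3+\gamma m$ by Lemma 4.

Each component $J$ of the open set $\{\lambda>\bar c\}$ has $h'=-1/12$. It is bounded because $h\ge w$, and $\lambda=\bar c$ at both its endpoints. On $J$, the function $\lambda$ is a constant times $h^{1/\theta}$. So $|\lambda'|$ is at most $1/\theta$ times the absolute mean slope of $\lambda$ over $J$, and $\bar c$ has the same mean slope. By Cauchy–Schwarz, $\int_J(\lambda')^2\le\theta^{-2}\int_J(\bar c')^2$. Outside these components, $\lambda'=\bar c'$. Thus

$$\|\lambda'\|^2\lesssim\|c'\|^2\lesssim\Gamma. \tag{16}$$

**An energy estimate.** Suppose that $E(0)=0$ and $E'=hF-E/h$. Then

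$$\Big(\frac{E^2}{h^3}\Big)'=\frac{2FE}{h^2}-(2+3h')\frac{E^2}{h^4}\le F^2-\frac34\,\frac{E^2}{h^4},$$

and hence

$$\|E/h^2\|\lesssim\|F\|. \tag{17}$$

**Splitting the buffers.** The equations (8) are linear in their input $D'=c-i$. Let $(B_1,B_2)$ be their solution with input $c$, and $(j_1,j_2)$ their solution with input $i$. These four functions are nonnegative, and $b_l=B_l-j_l$ for $l=1,2$.

We have $(\lambda h)'=(1+1/\theta)\lambda h'\ge-\lambda/2$. So $B_1-2\lambda h$ decreases whenever it is positive, and therefore never becomes positive. The same argument then applies to $B_2-4\lambda h$. Thus

$$B_1\le2\lambda h,\qquad B_2\le4\lambda h. \tag{18}$$

Put $E_l=B_l-ch$. Then

$$E_1'=-(ch)'-E_1/h,\qquad E_2'=-(ch)'+(E_1-E_2)/h .$$

By (15), $|(ch)'|/h\le|c'|+|\lambda'|$. Using (16) and applying (17) twice,

$$\|E_1/h^2\|^2+\|E_2/h^2\|^2\lesssim\Gamma. \tag{19}$$

**Charging idleness to $\mathsf{OPT}$.** Define an auxiliary buffer $r\ge0$ by

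$$r(0)=0,\qquad r'=i-\psi,\qquad \psi=\max\{r^{3/4},\,r/h\}.$$

Let $f=(D-Y)^+\le e$ be the lead of the virtual queue over $\mathsf{OPT}$. Where $D\ge Y$, we have $f'+i=c-y$. Where $D<Y$, we have $q>0$, and so $f'=i=0$. Hence

$$(r+f)'\le|c-y|-\psi .$$

Multiply by $(r+f)^{1/4}$, integrate, and apply Young's inequality:

$$\int r^{1/4}\psi\le\int(r+f)^{1/4}|c-y|\le\frac14\int(r+e)+\frac34\int|c-y|^{4/3}.$$

Since $r^{1/4}\psi=\max\{r,\,r^{5/4}/h\}$, the term $\frac14\int r$ can be absorbed on the left. Lemma 4 then yields

$$\int r+\int r^{5/4}/h\lesssim\Gamma. \tag{20}$$

We now compare $j_1$ with $r$:

$$(j_1-r)'=(\psi-r/h)-(j_1-r)/h .$$

The term $\psi-r/h$ is nonnegative, so $r\le j_1\le2\lambda h$. This term vanishes unless $r<h^4$, and in that case it is at most $r^{3/4}\le h\,r^{1/2}$. By (17) and (20), $\|(j_1-r)/h^2\|^2\lesssim\Gamma$. Moreover, by (15),

$$\frac{r^2}{h^4}=\frac{r^{5/4}}h\Big(\frac r{h^4}\Big)^{3/4}\le\frac{r^{5/4}}h\Big(\frac{2\lambda}{h^3}\Big)^{3/4}\lesssim R\,\frac{r^{5/4}}h .$$

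So $\|j_1/h^2\|^2\lesssim R\Gamma$. Applying (17) to $j_2$ with $F=j_1/h^2$ gives

$$\|j_1/h^2\|^2+\|j_2/h^2\|^2\lesssim R\,\Gamma. \tag{21}$$

**Conclusion.** Differentiating $x=b_2/h$ gives

$$x'=\frac{E_1-E_2-j_1+j_2}{h^2}-\frac{xh'}h .$$

By (18), $x\le4\lambda$, so the last term has absolute value at most $4\theta|\lambda'|$. The lemma follows from (16), (19) and (21). ∎

## D Proof of Lemma 6

Let $L=b_1+b_2=D-X$, and define

$$P(t)=\max_{0\le u\le t}\{A(t)-A(u)-(1+\varepsilon)(X(t)-X(u))\},\qquad G=\min\{A-X,\ P+2\gamma\}.$$

Lemma 1 and (9) give $\gamma Q(k)\le G(k)$. Neither $A-X$ nor $P$ increases faster than $A$. So $G(k)\le G(t)+A(k)-A(k-1)$ for $t\in[k-1,k]$, and

$$\gamma\sum_kQ(k)\le\int G+\gamma N. \tag{22}$$

The total outflow of each buffer in (8) is at most $\gamma N$. Hence

$$\int x\le\gamma N,\qquad \int L/h\le2\gamma N. \tag{23}$$

**The case $\varepsilon=0$.** Here $h\lesssim wR$, as shown after (15). Since $G\le q+L$, Lemma 4 and (23) give $\int G\lesssim\Gamma+R\gamma wN\lesssim R\Gamma$. Now apply (22).

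**The case $\varepsilon>0$.** Put $\zeta=h^3/\lambda=\varepsilon^{8/7}$. Then

$$\zeta/\varepsilon^2=R,\qquad \zeta\le\varepsilon,\qquad \zeta R\le1 .$$

Define

$$b(t)=\max_{0\le u\le t}\{L(t)-L(u)-\varepsilon(X(t)-X(u))\}.$$

We have $0\le b\le L$ and $P\le q+b$, and $b'=L'-\varepsilon x$ on $\{b>0\}$. With $\mathcal S=\{t:x(t)<\lambda(t)/2\}$, it follows that

$$G\le q+b+L\,\mathbf 1_{\mathcal S}+2\gamma\,\mathbf 1_{\mathcal S^c}. \tag{24}$$

Lemma 4 bounds $\int q$. We treat the other three terms from right to left.

*The set $\mathcal S^c$.* On this set, $x\ge\lambda_0/2\ge w^3/2$. By (23), its measure is at most $2\gamma N/w^3\le2\alpha N$.

*The set $\mathcal S$.* Recall from (18) that $L\le6\lambda h$. Every point of $\mathcal S$ falls in one of three cases.

- If $\lambda=\lambda_0$, then $h=w$. By (23), these points contribute at most $2\gamma wN\le2\Gamma$ to $\int L$.
- If $\lambda>\bar c$, then $|\lambda'|=\lambda/(4h)$, so $\lambda h=16\zeta(\lambda')^2$.
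- If $\lambda=c$, then $|E_2-j_2|=h|x-c|\ge\lambda h/2$, so $\lambda h\le4\zeta(E_2-j_2)^2/h^4$.

By (16), (19), (21) and $\zeta R\le1$,

$$\int_{\mathcal S}L\lesssim\Gamma. \tag{25}$$

*The function $b$.* Let $j=j_1+j_2$. Then

$$(L+j)'=-E_2/h,\qquad j'\ge-j/h,\qquad b+j\le B_1+B_2\le6\lambda h .$$

Consider the potential $\Psi=(b^2/2+bj)/\lambda\ge0$. On $\{b>0\}$,

$$(b^2/2+bj)'=(b+j)(b+j)'-jj'\le(b+j)|E_2|/h-\varepsilon bx+j^2/h .$$

Differentiating the factor $1/\lambda$ contributes at most

$$(b+j)^2|\lambda'|/(2\lambda^2)\le3(b+j)h|\lambda'|/\lambda$$

to $\Psi'$. Put $M=|E_2|/h^2+3|\lambda'|$, so that $\|M\|^2\lesssim\Gamma$. Using $b\le6\lambda h$ in the second step,

$$\Psi'+\varepsilon\frac{bx}\lambda\le\frac{(b+j)h}\lambda M+\frac{j^2}{h\lambda}\le\sqrt{6\zeta b}\,M+\zeta\frac j{h^2}M+\zeta\frac{j^2}{h^4}.$$

This also holds on $\{b=0\}$, where $\Psi'=0$.

Fix $t$ and let $I=\int_0^tb$. Integrating the last inequality and using (21) gives

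$$\varepsilon\int_0^t\frac{bx}{\lambda}\lesssim\sqrt{\zeta\Gamma I}+\zeta R\Gamma .$$

Since $b\le2bx/\lambda+L\mathbf 1_{\mathcal S}$, (25) implies

$$I\lesssim\varepsilon^{-1}\sqrt{\zeta\Gamma I}+\varepsilon^{-1}\zeta R\Gamma+\Gamma\lesssim\sqrt{R\Gamma I}+R\Gamma .$$

Thus $I\lesssim R\Gamma$, uniformly in $t$.

Substituting these bounds into (24) gives $\int G\lesssim R\Gamma+\gamma\alpha N$. The lemma follows from (22). ∎
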